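# Exact hybrid slice sampling with a bounded number of density evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid slice samplers reproduce ideal slice sampling on contiguous slices by retrying until a proposal lands in the slice, so the cost of an iteration has no upper bound. This work shows that retrying is unnecessary. When the slice width is known to within a factor of 5/4, five density evaluations always suffice for an exactly uniform draw, using a transition that is reversible for every target. The main tool is a replacement for shrinkage that samples a set with $m$ approximately located endpoints in $m+1$ evaluations, which is optimal. When the width is known to within a factor $R$, the optimal worst-case cost is $\Theta(\log\log R)$, or $\Theta(\log R)$ if all evaluations must be made in one batch. In contrast, no bounded number of evaluations yields exact draws from nearly Gaussian densities or from planar convex bodies.

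## 1. Introduction

Given an unnormalized density $\pi$ and a state $x$, a slice sampler draws a height $u\sim\mathrm{Unif}[0,\pi(x)]$ and a line through $x$. It then moves to a uniform point of the *slice*, the part of the line on which $\pi\ge u$. The slice is unknown, so the hybrid samplers of Neal (2003) bracket it, starting from a window of width $w$, and shrink the bracket until a proposal lands inside. These samplers preserve every target, and are exactly uniform when the slice is an interval. Campbell (2026) determined their mean cost as a function of $w$ and the slice width $\lambda$. Under the best tuning it is 4.715 evaluations for stepping out and 5.410 for lazy cached doubling.

The cost of a single iteration, however, is unbounded, even under the best tuning. This matters when many chains advance in lockstep, since each iteration then costs as much as the slowest chain. This work asks whether unbounded cost is a defect of shrinkage or a necessary price of exactness. There is reason to expect the latter. The output must have density $1/\lambda$, finitely many membership tests cannot determine $\lambda$, and cutting shrinkage short leaves an atom at the current state.

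Nevertheless, bounded cost is achievable. Theorem 2 gives a reversible replacement for shrinkage that uses at most $m+1$ evaluations on a slice with $m$ approximately located endpoints. Theorem 3 shows that $m$ evaluations never suffice. Theorem 5 uses the new routine to implement ideal slice sampling in at most five evaluations whenever $4/5\le\lambda/w<1$.

Theorems 6 and 7 remove the tuning requirement and find the optimal order of the worst-case cost. The resulting bound is doubly logarithmic in $\lambda/w$ and holds on every run, whereas the mean cost of doubling is logarithmic. Corollary 8 shows that the cost of stepping out can be capped with no loss of exactness and an arbitrarily small increase in its mean. Appendix A contains the proofs and Appendix B the pseudocode.

**Related Work.** The mean cost of stepping out was also derived by Yallup, Kroupa and Handley (2026), who tune it to reduce variation across vectorized chains. Dance et al. (2025) report an elliptical slice sampler that averages about 6 shrinkage steps per chain, but more than 18 for the slowest of 1024 chains. They respond by desynchronizing the chains. Exact samplers for log-concave densities (Gilks and Wild, 1992; Chewi et al., 2022) control only the expected cost, and Corollary 4 shows that this is unavoidable. Chewi et al. also prove a $\log\log$ lower bound in the condition number, and match it by bisecting over dyadic scales. Section 4.2 borrows that idea, together with the unbounded search of Bentley and Yao (1976).

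Several other ingredients are classical. Writing a reciprocal normalizing constant as a Laplace integral is a standard augmentation (e.g., Nieto-Barajas, Prünster and Walker, 2004). Simulating a probability without computing it is the idea of a Bernoulli factory (Keane and O'Brien, 1994). Making a second proposal after a failure is delayed rejection (Tierney and Mira, 1999). The lower bound adapts the alternating-sum argument for decision trees of Rivest and Vuillemin (1976). No earlier exact slice sampler with bounded cost appears to be known.

## 2. Hybrid slice sampling and worst-case cost

Identify the line with $\mathbb R$ and write $S$ for the slice. A *procedure* receives $x\in S$, evaluates the target at adaptively and randomly chosen points, and returns either $x$ or an evaluated point. The last requirement reflects the fact that the next height is drawn using the density at the output. The cost $N$ is the number of evaluations, excluding the known value at $x$. Random number generation and real arithmetic are free. The *worst-case cost* is the essential supremum of $N$. Throughout, "interval slice" means a closed interval of length $0<\lambda<\infty$.

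**Definition.** A procedure is *valid* if, for every Borel $S$ with $0<|S|<\infty$, it halts almost surely from almost every $x\in S$ and is reversible with respect to $\mathrm{Unif}(S)$. It is *exact on $S$* if its output has law $\mathrm{Unif}(S)$ from every $x\in S$.

A valid procedure yields a $\pi$-reversible chain for every target, since the law of two consecutive states is a mixture of symmetric laws (cf. Łatuszyński and Rudolf, 2024). This includes Gibbs and hit-and-run directions, and any slice-adaptive width $w=w(u)$. If the procedure is also exact on the slices it meets, the chain is the ideal slice sampler.

## 3. Analysis

### 3.1. Shrinkage

The following result quantifies the lockstep cost of the standard method.

**Proposition 1.** *On an interval slice, let $\gamma=w/\lambda$, and let $N_{\rm shrink}$ be the number of shrinkage proposals that follow stepping out. For all $n\ge0$,*
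$$\frac{1}{(n+1)!}\Big(\frac{\gamma}{1+2\gamma}\Big)^n\le \mathbb P(N_{\rm shrink}>n)\le\frac{(4\gamma)^n}{n!}.$$
*For fixed $\gamma$, the expected maximum cost of $M$ independent runs is $(1+o(1))\log M/\log\log M$.*

The doubling schemes also end with shrinkage, so their worst-case cost is infinite as well.

### 3.2. Sampling within a frame

A *frame* consists of a *core* $C$ of measure $c$ and $m$ open intervals $E_1,\dots,E_m$ of length $h$, called *edges*. These sets are pairwise disjoint, and each edge has a designated inner end. A set $S$ *fits* the frame if $C\subseteq S\subseteq C\cup\bigcup_jE_j$ and each $S\cap E_j$ is a possibly empty interval adjoining the inner end of $E_j$. For example, stepping out on an interval slice produces a frame with $m=2$, whose core runs from the first to the last grid point in the slice.

**Theorem 2.** *Suppose $m\ge2$ and $c\ge(m+1)h$. For every Borel subset $S$ of the frame, Algorithm 1 makes at most $m+1$ evaluations and is reversible with respect to Lebesgue measure on $S$. It is exact on every $S$ that fits the frame.*

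The construction starts from the following identity. If $S$ fits and $\alpha_j=|S\cap E_j|$, then
$$\frac{c}{|S|}=\int_0^\infty ce^{-cs}\prod_{j=1}^m e^{-s\alpha_j}\,ds. \tag{1}$$
The factor $e^{-s\alpha_j}$ is the probability that one point, placed in $E_j$ at an exponential distance from the inner end, misses $S$. Thus one probe per edge produces a coin with probability $c/|S|$, without revealing $|S|$. Such a coin can give the edges exactly the right density. Every failure is then sent to the core, where a proposal cannot fail, and the core receives the right mass automatically.

Two refinements complete the construction. One probe doubles as a proposal, which saves an evaluation. A final *audit*, run only when evaluations are left over, restores reversibility on sets that do not fit.

To specify the algorithm, rescale so that $h=1$. Write $(j,y)$ for the point of $E_j$ at distance $y\in(0,1)$ from its inner end. A *probe vector for edge $j$* is a vector $t=(t_i)_{i\ne j}\in(0,\infty)^{m-1}$, with $|t|=\sum_i t_i$. It is *clear* if no point $(i,t_i)$ with $t_i<1$ lies in $S$. Define
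$$b(y,t)=\frac{(m-1)!}{(c+y+|t|)^m},\qquad a(y,t)=-\partial_yb(y,t)=\frac{m!}{(c+y+|t|)^{m+1}}.$$
Before any evaluation, the algorithm draws a *plan* of one of three types:

- **Type I:** $(j,y,t)$ with density $b(1,t)-y\,a(y,t)$, for $0<y<1$.
- **Type II:** $(j,y,z,t)$ with density $a(z,t)$, for $0<y<z<1$.
- **Type 0:** the empty plan, with probability $1-m/(c+1)$.

The audit uses the quantities
$$\sigma_0=\frac{c+1-m}{c(c+1)},\qquad \sigma(y)=\frac1{c+m}-\frac{y}{(c+y+m-1)^2},\qquad \mu(\xi)=\frac{\xi}{c(c+\xi)}+\frac{\xi}{(c+\xi)^2}. \tag{2}$$

### 3.3. Lower bounds

The next result permits the use of density values, and does not require validity.

**Theorem 3.** *Let $C,D_1,\dots,D_m\subset\mathbb R^d$ be disjoint, and let $\pi_v$, $v\in\{0,1\}^m$, be unnormalized densities. Suppose that $\pi_v$ depends only on $v_i$ on $D_i$, and does not depend on $v$ outside $\bigcup_iD_i$. Suppose that $C$ has positive mass, and that changing $v_i$ from 0 to 1 increases the mass of $D_i$. If a procedure started at a fixed $x\in C$ returns an exact draw from every $\pi_v$, then its worst-case cost is at least $m+1$ for some $v$.*

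Let $\mathcal G$ be the class of densities $e^{-V}$ on $\mathbb R$ with $V$ smooth, $V(0)=V'(0)=0$ and $4/5\le V''\le6/5$.

**Corollary 4.**

1. *Exactness on all sets that fit a frame with $m$ edges requires worst-case cost at least $m+1$. Hence Theorem 2 is optimal.*
2. *Exactness on all intervals with widths in a nondegenerate range requires worst-case cost at least 3.*
3. *No procedure with uniformly bounded cost draws exactly from every density in $\mathcal G$, even if evaluations also return derivatives.*
4. *No procedure with uniformly bounded cost draws exactly uniformly from every planar convex body that lies between the centred discs of radii $1/2$ and $1$.*

Bounded cost therefore depends on both features of slice sampling: the restriction to a line and the introduction of the height.

## 4. Slice-adaptive sampling with bounded cost

### 4.1. Approximately known slice width

When $w$ is slightly larger than $\lambda$, a frame can be found cheaply. Algorithm 2 places a window of width $w$ at random around $x$ and treats its two ends as proposals. If both miss the slice, the window itself is a frame.

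**Theorem 5.** *Algorithm 2 is valid and makes at most five evaluations on every slice. On interval slices with $4/5\le\lambda/w<1$, it is exact and has mean cost at most $2+3(1-\lambda/w)$. It can also be run as a single batch of at most seven evaluations, all chosen in advance.*

For example, on $\mathcal G$ the bounds on $V''$ give $\lambda/\sqrt{\log(1/u)}\in[2.58,3.17]$. The slice-adaptive width $w(u)=3.2\sqrt{\log(1/u)}$ therefore implements every step of ideal slice sampling in five evaluations. By Corollary 4, an independent draw from the same class admits no bound at all.

### 4.2. Unknown slice width

For arbitrary $w$, take independent random grids $\Lambda_j=2^jw(U_j+\mathbb Z)$, $j\in\mathbb Z$, with $U_j\sim\mathrm{Unif}[0,1]$. Stepping out from $x$ on $\Lambda_j$ produces a bracket. Let $K_j(x)$ be the number of grid points strictly inside it, and say that level $j$ *passes* at $x$ if $K_j(x)\ge4$.

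This test takes at most five evaluations, since it can stop after four points in $S$ or two points outside $S$. The bracket at a passing level is a frame with $m=2$ and $c\ge3h$, whose edges are its two end cells. Algorithm 3 searches for a passing level just below a failing one, and samples within its frame. Define
$$f_{\rm search}(r)=20\log_2(3+|\log_2r|)+43.$$

**Theorem 6.** *Algorithm 3 is valid. On every interval slice it is exact and has worst-case cost at most $f_{\rm search}(\lambda/w)$.*

The next result shows that this order is optimal. Let $n(R)$ be the least worst-case cost, over intervals with $\lambda\in[\lambda_0,R\lambda_0]$, of a valid procedure that is exact on all of them. Let $n_1(R)$ be the same quantity for procedures that choose all their evaluation points in advance.

**Theorem 7.** *For all $R>1$,*
$$\log_2(2+2\log R)\le n(R)\le f_{\rm search}(R),\qquad 2+2\log R\le n_1(R)\le158(1+\log_2R).$$

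The constants in Algorithm 3 are large, but it need only be used rarely. The *$k$-capped sampler* runs stepping out and at most $k$ shrinkage proposals. If all of them fail, it runs Algorithm 3 on the part of $S$ inside the remaining bracket. Let $f_{\rm step}(r)=1+r+2(r+1)\log(1+1/r)$. Campbell (2026) shows that $f_{\rm step}(\lambda/w)$ is the mean cost of uncapped stepping out on an interval slice.

**Corollary 8.** *The $k$-capped sampler is valid, and is exact on every interval slice. With $r=\lambda/w$,*
$$N\le r+3+k+f_{\rm search}(r),\qquad \mathbb EN\le f_{\rm step}(r)+f_{\rm search}(r)\frac{(4/r)^k}{k!}.$$
*Moreover, suppose $M$ chains run Algorithm 3 on random interval slices that each satisfy $\mathbb E[r^\delta+r^{-\delta}]\le\kappa$ for some $\delta>0$. Then their expected maximum cost is at most*
$$20\log_2\big(3+\delta^{-1}\log_2(M\kappa)\big)+43=O(\log\log M).$$

### 4.3. Summary and comparison

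All of the methods below are valid. Costs are for interval slices, at the best $w$ in the first three rows.

| Method | Exact for | Mean cost | Worst-case cost |
|---|---|---|---|
| Stepping out | all $\lambda$ | 4.715 | $\infty$ |
| Lazy cached doubling | all $\lambda$ | 5.410 | $\infty$ |
| Capped stepping out | all $\lambda$ | tends to 4.715 as $k\to\infty$ | finite |
| Algorithm 2 | $4/5\le\lambda/w<1$ | at most 2.6 | 5 |
| Algorithm 3 | all $\lambda$ | at most $f_{\rm search}(\lambda/w)$ | at most $f_{\rm search}(\lambda/w)$ |

## 5. Conclusion

This work showed that ideal slice sampling on contiguous slices can be implemented at bounded cost, by transitions that remain reversible for every target. It determined the optimal cost within a frame exactly, and the optimal dependence on uncertainty in the slice width up to constant factors.

Several limitations remain. For a narrow range of widths, the optimal worst-case cost is shown only to be 3, 4 or 5. The constants in Section 4.2 have not been optimized, and no simulations are reported. On disconnected slices that do not fit the frame used, the results guarantee reversibility but say nothing about mixing.

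## References

Bentley, J. L. and Yao, A. C.-C. (1976). An almost optimal algorithm for unbounded searching. *Inform. Process. Lett.* **5** 82–87.

Campbell, T. (2026). Optimal slice-adaptive tuning of hybrid slice sampling. arXiv:2609.08172.

Chewi, S., Gerber, P., Lu, C., Le Gouic, T. and Rigollet, P. (2022). The query complexity of sampling from strongly log-concave distributions in one dimension. *COLT*. arXiv:2105.14163.

Dance, H., Glaser, P., Orbanz, P. and Adams, R. (2025). Efficiently vectorized MCMC on modern accelerators. arXiv:2503.17405.

Gilks, W. R. and Wild, P. (1992). Adaptive rejection sampling for Gibbs sampling. *Appl. Statist.* **41** 337–348.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4** 213–219.

Łatuszyński, K. and Rudolf, D. (2024). Convergence of hybrid slice sampling via spectral gap. *Adv. Appl. Probab.* arXiv:1409.2709.

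Neal, R. M. (2003). Slice sampling. *Ann. Statist.* **31** 705–767.

Nieto-Barajas, L. E., Prünster, I. and Walker, S. G. (2004). Normalized random measures driven by increasing additive processes. *Ann. Statist.* **32** 2343–2360.

Rivest, R. L. and Vuillemin, J. (1976). On recognizing graph properties from adjacency matrices. *Theoret. Comput. Sci.* **3** 371–384.

Tierney, L. and Mira, A. (1999). Some adaptive Monte Carlo methods for Bayesian inference. *Stat. Med.* **18** 2507–2515.

Yallup, D., Kroupa, N. and Handley, W. (2026). Nested slice sampling: vectorized nested sampling for GPU-accelerated inference. arXiv:2601.23252.

## Appendix A. Proofs

**Proof of Proposition 1.** Rescale so that $\lambda=1$. Let $F_n(p,q)$ be the probability of needing more than $n$ proposals when the bracket overshoots the slice by $p$ and $q$. Then $F_0=1$, and conditioning on the first proposal, as in Campbell (2026), gives
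$$F_n(p,q)=\frac{\int_0^pF_{n-1}(v,q)\,dv+\int_0^qF_{n-1}(p,v)\,dv}{1+p+q}.$$
By induction, for $0\le p,q\le\gamma$,
$$\frac{p^n}{n!(1+2\gamma)^n}\le F_n(p,q)\le\frac{(2p+2q)^n}{n!}.$$
After stepping out, $p$ and $q$ are each uniform on $[0,\gamma]$. Taking expectations gives the tail bounds.

Both bounds are $\exp(-(1+o(1))n\log n)$. Put $n_\pm=\lceil(1\pm\epsilon)\log M/\log\log M\rceil$. Then
$$M\sum_{n\ge n_+}\mathbb P(N_{\rm shrink}>n)\to0,\qquad M\,\mathbb P(N_{\rm shrink}>n_-)\to\infty.$$
The claim about the maximum follows, since stepping out itself costs at most $1/\gamma+3$. ∎

**Proof of Theorem 2.** Take $h=1$, so that $c\ge m+1\ge3$.

*The plan is well defined.* Let $D=c+y+|t|$, so $D\ge m$. Bernoulli's inequality gives
$$\frac{b(1,t)}{b(y,t)}=\Big(1-\frac{1-y}{D+1-y}\Big)^m\ge1-\frac{m(1-y)}D\ge\frac{my}D=\frac{y\,a(y,t)}{b(y,t)}.$$
Hence the type I density is nonnegative. Integrating $z$ out of the type II density gives $b(y,t)-b(1,t)$. The two types together therefore give $(j,y,t)$ the density
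$$b(y,t)-y\,a(y,t). \tag{3}$$
Since $\int b(y,t)\,dt=(c+y)^{-1}$ and $\int a(y,t)\,dt=(c+y)^{-2}$, their total mass is $m\int_0^1c(c+y)^{-2}dy=m/(c+1)$, as required.

*The audit is well defined.* Integrating the type I density over $t\in[1,\infty)^{m-1}$ gives $\sigma(y)$. Idle candidates, as defined in Algorithm 1, thus have density $\sigma(y)$ at $(j,y)\in S$ and density $\sigma_0$ on $C\cap S$. Also $\mu(\xi)=\int_0^\xi\int(a(q,t)+a(\xi,t))\,dt\,dq$, so the audit draws from a probability density.

It remains to check that $\mu(\xi)\le\min(\sigma_0,\sigma(y))$. The function $\mu$ increases on $[0,1]$, and
$$\mu(1)=\frac{2c+1}{c(c+1)^2}\le\frac2{c(c+1)}\le\sigma_0.$$
The function $\sigma$ decreases on $[0,1]$. Using $c+m\le2c-1$, $c\ge3$ and $(c+1)^2\ge5c$,
$$\sigma(1)=\frac{c+m-1}{(c+m)^2}\ge\frac{2c-2}{(2c-1)^2}\ge\frac4{5(2c-1)}\ge\frac{2c+1}{5c^2}\ge\mu(1).$$

*Cost.* Without an audit, the algorithm evaluates at most $(j,y)$, then $m-1$ probes, and then either $(j,z)$ or a core point. An idle candidate takes one evaluation, and an audit takes at most $m$ more. In both cases the total is at most $m+1$.

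*Notation for the transition density.* Let $\chi_j(y)=1[(j,y)\in S]$, and define
$$\phi_j(s)=1-\int_0^1se^{-sy}\chi_j(y)\,dy,\qquad \theta=\int_0^\infty ce^{-cs}\prod_{j}\phi_j(s)\,ds.$$
Here $\phi_j(s)$ is the probability that an $\mathrm{Exp}(s)$ probe of edge $j$ is at least 1 or misses $S$. Let $B_j(y)$ and $A_j(y)$ be the integrals of $b(y,t)$ and $a(y,t)$ over the clear probe vectors for edge $j$. Since $b(y,t)=\int_0^\infty s^{m-1}e^{-(c+y+|t|)s}ds$,
$$B_j(y)=\int_0^\infty e^{-(c+y)s}\prod_{i\ne j}\phi_i(s)\,ds,\qquad A_j=-B_j'.$$
Expanding the factor $\phi_j$ in $\theta$ gives, for every $j$,
$$\frac\theta c=B_j(0)-\int_0^1A_j\chi_j=B_j(1)+\int_0^1A_j(1-\chi_j). \tag{4}$$
Finally, define $\psi=0$ on $C$ and
$$\psi(j,y)=\int_0^y\big(A_j(q)+A_j(y)\big)(1-\chi_j(q))\,dq.$$

*Edge candidates.* A point $(j,y)\in S$ becomes the candidate in one of three ways. It comes from a type I plan, or it is the inner point of a type II plan whose outer point misses $S$, or it is the outer point of a type II plan. The corresponding densities sum to
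$$\big[B_j(1)-yA_j(y)\big]+\int_y^1A_j(1-\chi_j)+A_j(y)\int_0^y\chi_j.$$
By (4), this equals $\theta/c-\psi(j,y)$.

*Core candidates.* Note that $\phi_j'(s)=-\int_0^1(1-sy)e^{-sy}\chi_j(y)\,dy$. By (3), the probability of obtaining an edge candidate is
$$\sum_j\int_0^1\chi_j(y)\big(B_j(y)-yA_j(y)\big)\,dy=-\int_0^\infty e^{-cs}\Big(\prod_j\phi_j\Big)'(s)\,ds=1-\theta.$$
The last step is integration by parts, using $\phi_j(0)=1$. The candidate density on $C\cap S$ is therefore $\theta/c$.

*Reversibility.* The candidate has density $\theta/c-\psi(x')$ at every $x'\in S$, whatever the starting point. From $x=(i,\xi)$, an audit rejects with probability $\psi(x)/\mu(\xi)$. Audited candidates have density $\sigma\cdot\mu(\xi)/\sigma=\mu(\xi)$ at every $x'\in S$, so the audit removes density exactly $\psi(x)$ there. From $x\in C$ there is no audit, and $\psi(x)=0$. Apart from an atom at $x$, the transition thus has density
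$$\frac\theta c-\psi(x)-\psi(x'),\qquad x,x'\in S,$$
which is symmetric.

*Exactness.* If $S$ fits, then $\psi=0$ on $S$ and $\phi_j(s)=e^{-s\alpha_j}$. By (1), the transition density is $1/|S|$. This integrates to one, so there is no atom. ∎

**Proof of Theorem 3.** Suppose the procedure almost surely makes at most $m$ evaluations for every $v$. Fix its random seed, and let $g(v)$ indicate that the output lies in $C\setminus\{x\}$.

If $g(v)=1$, the run evaluated a point of $C$, so it visited at most $m-1$ of the sets $D_i$. Every $v'$ that agrees with $v$ on the visited indices produces the identical run. The set $\{g=1\}$ is therefore a disjoint union of subcubes of positive dimension, and so $\sum_v(-1)^{|v|}g(v)=0$, where $|v|=\sum_iv_i$.

Let $Z$ be the total mass of $\pi_0$, and let $\Delta_i>0$ be the mass added by $v_i=1$. Averaging over the seed and using exactness gives
$$0=\sum_v\frac{(-1)^{|v|}\pi_0(C)}{Z+\sum_iv_i\Delta_i}=\pi_0(C)\int_0^\infty e^{-sZ}\prod_i(1-e^{-s\Delta_i})\,ds>0,$$
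a contradiction. ∎

**Proof of Corollary 4.** Each part applies Theorem 3.

1. Let $\pi_v$ be the indicator of the core together with the edges $E_i$ for which $v_i=1$.
2. Let $C$ be an interval whose width is interior to the range. Let $D_1,D_2$ be short adjoining intervals on either side, with $D_i$ included when $v_i=1$.
3. Take $V_v(x)=x^2/2-\sum_{i=1}^mv_i\beta(x-2i)$, where $\beta\ge0$ is smooth, nonzero, supported in $[0,1]$, and satisfies $|\beta''|\le1/5$. Use $C=[-1,1]$ and $D_i=[2i,2i+1]$. The derivatives at a point depend on the same coordinate of $v$ as the value does, so the proof of Theorem 3 is unchanged. The number $m$ is arbitrary.
4. Let $C$ be the disc of radius $1/2$, and let $D_1,\dots,D_m$ be disjoint caps of the unit disc that avoid $C$. Remove $D_i$ from the unit disc when $v_i=0$. Each resulting body is convex, and $m$ is again arbitrary. ∎

**Proof of Theorem 5.** The first two branches of Algorithm 2 make two evaluations. The third makes at most $2+3$, by Theorem 2.

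For $x,x'\in S$, the first two branches together have transition density
$$w^{-1}\,1[|x-x'|<w]\;1[\min(x,x')+w\notin S]. \tag{5}$$
Let $k_p$ be the transition density of Algorithm 1 in the frame on $(p-w,p)$. The third branch has density
$$w^{-1}\int1[x,x'\in(p-w,p)]\;1[p-w\notin S,\ p\notin S]\;k_p(x,x')\,dp.$$
Both densities are symmetric, which proves validity.

Now let $S$ be an interval with $4w/5\le\lambda<w$. Then (5) equals $1/w$ on $S\times S$, and the third branch has probability $1-\lambda/w$. In that branch $S\subset(p-w,p)$. Since $\lambda\ge4w/5$, the set $S$ contains the middle three fifths of this window. So $S$ fits the frame, and Algorithm 1 returns a uniform point. This proves exactness and the bound on the mean.

For $m=2$, once the random numbers of Algorithm 1 are drawn, it has at most four possible evaluation points. For a type II plan these are $(j,y)$, $(j,z)$, a probe and a core point. For a type I plan they are $(j,y)$, a core point, and either a probe or two audit points. For type 0 there are three. Adding $p$, $p-w$ and $x+w$ gives a batch of at most seven. ∎

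**Proof of Theorem 6.** Write $h_j=2^jw$.

*Halting.* Level $j$ passes only if one of the two grid neighbours of $x$ lies in $S$. This has probability at most $|S|/h_j$, so the upward search halts almost surely. If $x$ is a Lebesgue density point of $S$, the four grid points to its right all lie in $S$ with probability tending to one as $j\to-\infty$. So the downward search halts almost surely too. Stepping out halts because $\mathbb E\,\#(\Lambda_j\cap S)=|S|/h_j<\infty$.

By Fubini's theorem, for almost every realization of the grids, the search halts from almost every point of $S$. This covers the second search, because $x'$ either equals $x$ or is drawn from a density.

*Reversibility.* The law of the grids is translation invariant, so condition on them. Let $F(x)$ consist of $J(x)$ and the bracket of $x$ at that level. All points in a bracket produce that same bracket at that level. The transition density is therefore $1[F(x)=F(x')]\,k_{F(x)}(x,x')$, where $k_F$ is the symmetric density of Algorithm 1 in that frame. This is symmetric.

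*Exactness.* On an interval slice, $K_j(x)=\#(\Lambda_j\cap S)$ does not depend on $x$. Level $j$ passes if $\lambda\ge4h_j$, and only if $\lambda\ge3h_j$. In particular, if level $j+1$ passes then so does level $j$. Hence $J$ is the highest passing level, whatever the starting point, and the final check always succeeds. The slice fits the frame, so the output is uniform.

*Cost.* Since level $J$ passes and level $J+1$ fails, $3\le\lambda/h_J<8$. Thus $K_J\le8$ and $|J|\le3+|\log_2(\lambda/w)|$.

A search with $J\in\{-1,0\}$ makes two tests. Otherwise its first phase ends at a level $\pm2^i$ with $2^{i-1}\le|J|$, after $i+2$ tests, and bisection adds $i-1$ more. Each search therefore makes at most $2\log_2\max(|J|,1)+3$ tests. There are two searches, at five evaluations per test. Stepping out adds at most ten evaluations and Algorithm 1 at most three. The total is at most $f_{\rm search}(\lambda/w)$. ∎

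**Proof of Theorem 7.** Rescale so that $\lambda_0=1$.

*Lower bounds.* Start at $x=0$, and take as targets the indicators of $[0,\lambda]$ and $[-\lambda,0]$ for rational $\lambda\in[1,R]$. For a fixed seed, let $Q$ be the set of nonzero outputs over these targets. Each evaluation has two possible results, so a procedure with worst-case cost $n$ has $\#Q\le2^n$. A single-batch procedure has $\#Q\le n$.

Exactness implies $\mathbb E\,\#(Q\cap A)\ge|A|/\lambda$ for every Borel $A\subset(0,\lambda]$, and likewise on the left. Summing over a partition and refining it gives
$$\mathbb E\,\#Q\ge2\int_0^R\frac{dt}{\max(1,t)}=2+2\log R.$$

*Upper bounds.* The bound on $n(R)$ is Theorem 6 with $w=1$. For $n_1(R)$, modify Algorithm 3 as follows. Take $w=1/4$, and use only the levels $0,\dots,L$, where $L=\lfloor\log_2R\rfloor$. Let $J(x)$ be the highest of these that passes at $x$. Return $x$ if none passes or if $K_{J(x)}(x)>8$.

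The reversibility argument for Theorem 6 is unchanged. For $\lambda\in[1,R]$, level 0 passes. Also $\lambda<8h_J$, either because level $J+1$ fails or because $J=L$. Hence $K_J\le8$, and the procedure is exact.

It remains to list the possible evaluation points. At each level, the nine nearest grid points on each side of $x$ determine the test at $x$, and determine the bracket when $K_j(x)\le8$. They also determine the test at $x'$ for $j>J(x)$. Indeed $|x-x'|<9h_J\le4.5h_j$, so at most five grid points separate $x$ from $x'$, and the test uses at most four more.

Each level has $\sum_{K=4}^8(K+1)=35$ possible frames containing $x$. Drawing the random numbers of Algorithm 1 in advance for each frame gives at most four points per frame. The batch therefore has at most $18+4\cdot35=158$ points per level. ∎

**Proof of Corollary 8.** Condition on the stepping-out grid. A given sequence of failed proposals has the same density from every starting point in the bracket that it leaves. Both a further uniform proposal and Algorithm 3 are reversible on the part of $S$ in that bracket. Integrating over the failed proposals proves validity. On an interval slice the bracket always contains $S$, so every way of finishing gives a uniform point.

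Stepping out costs at most $r+3$, which gives the worst-case bound. The capped run coincides with the uncapped one until Algorithm 3 is called. By Proposition 1, this happens with probability at most $(4/r)^k/k!$, which gives the bound on the mean.

For the last claim, Jensen's inequality gives
$$\mathbb E\max_{i\le M}|\log_2r_i|\le\delta^{-1}\log_2\sum_{i\le M}\mathbb E\big[r_i^\delta+r_i^{-\delta}\big]\le\delta^{-1}\log_2(M\kappa).$$
Combine this with Theorem 6 and the concavity of $\log_2(3+\cdot)$. ∎

## Appendix B. Pseudocode

**Algorithm 1 (`Frame`).** *Input:* a state $x$ and a frame containing it, rescaled so that $h=1$.

1. Draw a plan as in Section 3.2.
2. If the plan has type I or II, evaluate $(j,y)$ and test whether $t$ is clear. If $(j,y)\in S$ and $t$ is clear:
   - set the candidate $x'=(j,y)$;
   - if the plan has type II, evaluate $(j,z)$, and reset $x'=(j,z)$ if it lies in $S$.
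3. If no candidate has been set, draw $x'\sim\mathrm{Unif}(C)$ and evaluate it. If $x'\notin S$, return $x$.
4. Call $x'$ *idle* in two cases:
   - the plan has type 0, in which case put $\sigma=\sigma_0$;
   - $x'$ was set in step 2 by a type I plan with every entry of $t$ at least 1, in which case put $\sigma=\sigma(y)$.
5. If $x'$ is idle and $x=(i,\xi)$ lies in an edge, then with probability $\mu(\xi)/\sigma$ run the audit:
   - draw $q\in(0,\xi)$ and a probe vector $t'$ for edge $i$, with joint density $(a(q,t')+a(\xi,t'))/\mu(\xi)$;
   - if $(i,q)\notin S$ and $t'$ is clear, return $x$.
6. Return $x'$.

**Algorithm 2 (`FiveEvaluations`).** *Input:* a state $x$ and a width $w$.

Draw $p\sim\mathrm{Unif}(x,x+w)$ and take the first branch that applies.

1. If $p\in S$: return $p$ if $x+w\notin S$, and otherwise return $x$.
2. If $p-w\in S$: return $p-w$.
3. Otherwise, run `Frame` with core $[p-4w/5,\,p-w/5]$ and edges $(p-w,\,p-4w/5)$ and $(p-w/5,\,p)$, whose inner ends adjoin the core. Return its output.

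**Algorithm 3 (`ScaleSearch`).** *Input:* a state $x$ and a width $w$. Grids are drawn when first needed.

1. Test level 0 at $x$. If it passes, test levels $1,2,4,\dots$ until one fails. Otherwise, test levels $-1,-2,-4,\dots$ until one passes.
2. Bisect between the last two levels tested, keeping the lower level passing and the upper level failing, until they are adjacent. Call the lower one $J(x)$.
3. Step out from $x$ on $\Lambda_{J(x)}$, and run `Frame` in the resulting frame to obtain $x'$.
4. Repeat steps 1 and 2 from $x'$ with the same grids. Return $x'$ if $J(x')=J(x)$, and otherwise return $x$.
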